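\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\supp}{supp}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\vv}{\mathbf{v}}

\title{PAC Greedy Sensor Selection with a Growing Particle Set:\\ The Optimal Sample Exponent Is $1-1/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy maximization selects $k$ sensors whose \emph{information gain} is within a factor $1-1/e$ of the optimum. When the belief is available only through samples, existing guarantees depend on estimating information gain accurately. This takes $D^{1-o(1)}$ samples, where $D$ is the smaller of the number of states and the number of joint observations. We show that accurate estimates are unnecessary. We give a greedy algorithm that uses heavily biased particle estimates and enlarges its particle set on a fixed schedule. When each sensor's alphabet is small relative to $D$, it attains the full $1-1/e$ PAC guarantee with $D^{1-1/e+o(1)}$ samples, and with as many operations per sensor. Stopped early, it attains any ratio $\alpha\le 1-1/e$ with $D^{\alpha+o(1)}$ samples. We prove that this exponent is optimal for every $\alpha$, even for binary sensors and unlimited computation. Finally, we prove that some restriction on the sensors is necessary: without one, no efficient algorithm attains $1-1/e$ with an exponent below $1$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
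\end{abstract}

\section{Introduction}

A set function is \emph{submodular} if an element becomes no more valuable as the set to which it is added grows. Formally, let $\X=\{1,\dots,n\}$, let $F:2^{\X}\to\mathbb{R}$, and write $\Delta_F(i|\A)=F(\A\cup i)-F(\A)$. Then $F$ is submodular if $\Delta_F(i|\A)\ge\Delta_F(i|\A')$ whenever $\A\subseteq\A'$ and $i\notin\A'$. The goal is to approach the value of a best set $\A^*$ of at most $k$ elements. If $F$ is also non-negative and monotone, \emph{greedy maximization} achieves $(1-1/e)F(\A^*)$ \cite{nwf}.

In \emph{sensor selection}, $F(\A)$ is the information that the sensors in $\A$ give about a hidden state $s$ drawn from a belief $b$. This quantity is usually too costly to compute. Satsangi, Whiteson and Oliehoek \cite{swo} therefore run greedy maximization on confidence bounds. They prove that, if their selection routine terminates, the result $\A^P$ satisfies
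\begin{equation}\label{eq:goal}
F(\A^P)\ge(1-1/e)F(\A^*)-\epsilon\qquad\text{with probability at least }1-\delta .
\end{equation}

However, their confidence bounds sum over the set $\Omega$ of joint observations, and they contain a bias term that is small only when the number of samples exceeds $|\supp b|$. Better estimators help little. With $D=\min\{|\supp b|,|\Omega|\}$, estimating a single value of $F$ to within a small constant takes $\Omega(D/\log D)$ samples from $b$ in the worst case \cite{vv,wy,jvhw}. This already holds for $k$ noiseless binary sensors, whose information gain is the entropy of an arbitrary distribution on $D=2^k$ points. With $D^\theta$ samples, entropy can be approximated to within a ratio of about $\theta$ \cite{bdkr}. Combining such an approximation with the usual greedy analysis multiplies the two losses and gives only $\theta(1-1/e)$.

In this paper, we show that the two losses need not multiply. We present \emph{growing-particle greedy maximization}, which in iteration $m$ uses about $D^{\alpha_m}$ particles, where
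\[
\alpha_m=1-(1-1/k)^m .
\]
Its estimates can be wrong by a constant fraction of $\log D$ throughout. Even so, its first $m$ sensors have value at least $\alpha_mF(\A^*)-\epsilon$, which up to $\epsilon$ is the guarantee of exact greedy maximization (Theorem~\ref{th:main}). The algorithm always terminates. Suppose, for example, that $n$, $1/\epsilon$, $\log(1/\delta)$ and the alphabet size of one sensor are polynomial in $\log D$. Then it achieves \eqref{eq:goal} with
\[
D^{1-1/e}\exp\big(O(\sqrt{\log D}\,\log\log D)\big)=D^{0.632\ldots+o(1)}
\]
samples and operations. This is polynomially fewer samples than any method needs to estimate $F$ even once.

We also prove two lower bounds. Every algorithm with ratio $\alpha$ needs $\Omega(D^\alpha/\log^4D)$ samples (Theorem~\ref{th:lower}), so our exponent is optimal. If one sensor may have about $D$ outputs, then the product $\theta(1-1/e)$ is the best ratio that an efficient algorithm can reach with $D^\theta$ samples, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem~\ref{th:hard}).

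\section{Background}

Let $2\le k\le n$ and $\A^+=\{\A\subseteq\X:|\A|\le k\}$. The analysis of greedy maximization \cite{nwf} rests on one inequality. If $G$ is non-negative, monotone and submodular, $\A^*\in\A^+$ and $|\A|<k$, then
\begin{equation}\label{eq:step}
\max_{i\notin\A}G(\A\cup i)\ge\Big(1-\frac1k\Big)G(\A)+\frac1kG(\A^*).
\end{equation}
Iterating it gives the ratio $\alpha_k>1-1/e$. PAC greedy maximization performs each step approximately, by pruning elements with confidence bounds on $F$. Its guarantee can be stated as follows.

\begin{theorem}[{\cite[Lemma 1 and Theorem 2]{swo}}]\label{th:swo}
Let $F$ be non-negative, monotone and submodular. Suppose that every iteration terminates and, with probability at least $1-\delta_1$, adds an element whose marginal gain is within $\epsilon_1$ of the largest. Then \eqref{eq:goal} holds with $\epsilon=k\epsilon_1$ and $\delta=k\delta_1$.
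\end{theorem}

Theorem 4 of \cite{swo} applies this result to information gain. It uses the exact probabilities of the joint observations and $M$ samples from each posterior belief. Its lower confidence bound subtracts the bias term $\log(1+(|\supp b|-1)/M)$.

We use standard properties of entropy $H$ and mutual information $I$ \cite{ct}. In particular, $I(s;W)$ is concave in the distribution of $s$ for a fixed channel. Also, for every non-negative $Q$ of total mass at most $1$,
\begin{equation}\label{eq:var}
I(s;W)\le\E\log\frac{\Pr(W|s)}{Q(W)} .
\end{equation}
Logarithms are natural unless we speak of bits.

\section{Problem Setting}

A state $s$ is drawn from a belief $b$ on a finite set. Sensor $i$ produces a reading $z_i$ in a finite alphabet, and $\z_\A=(z_i)_{i\in\A}$. As in \cite{swo}, the readings are conditionally independent given $s$. The objective is
\[
F(\A)=H(s)-H(s|\z_\A)=I(s;\z_\A),
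\]
which is non-negative, monotone and submodular for every belief \cite{kg}. Let $\A^*$ maximize $F$ over $\A^+$. We measure the size of a set of sensors by
\[
\kappa(\A)=\sum_{\z_\A}\max_{s\in\supp b}\Pr(\z_\A|s).
\]
Its logarithm is known as the \emph{maximal leakage} \cite{iwk}. Directly from the definition, $\kappa(\A)$ is at most $|\supp b|$, at most the number of values of $\z_\A$, and at most $\prod_{i\in\A}\kappa(\{i\})$.

\begin{assumption}\label{as:access}
The algorithm accesses $b$ only by drawing independent samples. Given a state $s$, it can sample $z_i$ and evaluate $\Pr(z_i|s)$. It knows numbers $q\ge2$ and $2\le D\le q^k$ such that $\kappa(\{i\})\le q$ for all $i$ and $\kappa(\A)\le D$ for all $\A\in\A^+$.
\end{assumption}

One can always take $q$ to be the largest alphabet size, and $D$ to be the smaller of $q^k$ and the number of states. Noisy sensors may allow much smaller values. We do not assume access to the probabilities $\Pr(\z_\A)$ or to posterior beliefs. The word \emph{samples} always refers to draws from $b$. In our upper bounds, a random draw, a likelihood evaluation and an elementary operation on real numbers each count as one operation.

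\section{Method}\label{sec:method}

We begin with the idea, which Section~\ref{sec:bounds} makes precise. Let $L=\log D$. An estimate based on $e^c$ particles counts the information in each outcome $(s,\z_\A)$ only up to a cap of about $c$. On outcomes below the cap, it sees marginal gains correctly. An outcome above the cap can hide up to $L-c$ of the optimal value, and so costs $(L-c)/k$ in inequality~\eqref{eq:step}. But the outcomes above the cap are also those whose estimates rise when the cap is raised. Raising it by $(L-c)/k$ in each iteration therefore repays the loss. The recurrence $c_m=c_{m-1}+(L-c_{m-1})/k$ with $c_0=0$ has the solution $c_m=\alpha_mL$.

Outcomes close to the cap fit neither case. To control them, we blur the cap by drawing the number of particles at random, and we raise it slightly faster.

Given $\epsilon\in(0,1]$ and $\delta\in(0,1)$, define
\begin{equation}\label{eq:par}
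\eta=\frac{\epsilon}{4L+12},\qquad\lambda=\log\frac1\eta,\qquad r=\log\frac{2kq}{\eta},
\end{equation}
so that $r>\lambda>2$, and
\begin{equation}\label{eq:budget}
M_m=\Big\lceil D^{\alpha_m}e^{7\sqrt{\lambda rL}}\Big\rceil,\qquad
R=\Big\lceil\frac{8k^2\log^2M_k}{\epsilon^2}\log\frac{2nk}{\delta}\Big\rceil .
\end{equation}
In the main case $\lambda r\le L$, the schedule is given by
\begin{equation}\label{eq:sched}
w=2\sqrt{rL/\lambda},\quad\gamma=e^{-2r/w},\quad\rho=\frac{(k-1)\gamma}{1+(k-1)\gamma},\quad c_m=2w\lambda+(L+2r)(1-\rho^m).
\end{equation}
When $\lambda r>L$, we use a fixed number of particles instead.

\begin{algorithm}[h]
\caption{$\mathtt{growing\text{-}greedy}(\X,k,q,D,\epsilon,\delta)$}\label{alg:main}
\begin{algorithmic}
\State $\A_0\gets\emptyset$
\For{$m=1$ to $k$}
\State $(\bar X_i)_{i\notin\A_{m-1}}\gets$ average of $R$ independent calls to $\mathtt{probe}(\A_{m-1},m)$
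\State $\A_m\gets\A_{m-1}\cup\argmax_i\bar X_i$
\EndFor
\State return $\A_k$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{$\mathtt{probe}(\A,m)$}\label{alg:probe}
\begin{algorithmic}
\If{$\lambda r\le L$}
\State draw $U$ from the exponential distribution with mean $w$; \ $N\gets\lceil e^{c_m-U}\rceil$
\Else
\State $N\gets\lceil D/\eta^2\rceil$
\EndIf
\State draw $s_1,\dots,s_N$ from $b$; \ draw $z_i$ from $\Pr(\cdot|s_1)$ for every $i\in\X$
\For{$i\notin\A$}
\State $\omega\gets$ the distribution on $\{1,\dots,N\}$ with $\omega_j\propto\Pr(\z_\A|s_j)\Pr(z_i|s_j)$
\State $X_i\gets\log N-H(\omega)$
\EndFor
\State return $(X_i)_{i\notin\A}$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} is the outer loop, and Algorithm~\ref{alg:probe} produces one estimate for each candidate. A probe simulates a single joint observation and never enumerates $\Omega$. It takes $O(nN)$ operations, because the factors $\Pr(\z_\A|s_j)$ are shared by all candidates.

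\section{PAC Bounds}

We first extend Theorem~\ref{th:swo} to the case in which each iteration maximizes a different lower bound on $F$. These lower bounds need not be close to $F$. They need only satisfy an analogue of \eqref{eq:step}.

\begin{assumption}\label{as:prog}
The functions $\Psi_0,\dots,\Psi_k$ are at most $F$ on $\A^+$. There are $\zeta_0,\dots,\zeta_k\ge0$ such that $\Psi_0(\emptyset)\ge-\zeta_0$ and, for $1\le m\le k$ and $|\A|=m-1$,
\[
\max_{i\notin\A}\Psi_m(\A\cup i)\ge\Big(1-\frac1k\Big)\Psi_{m-1}(\A)+\frac1kF(\A^*)-\zeta_m .
\]
\end{assumption}

Call iteration $m$ \emph{$\epsilon_1$-accurate} if $\Psi_m(\A_m)\ge\max_{i\notin\A_{m-1}}\Psi_m(\A_{m-1}\cup i)-\epsilon_1$.

\begin{lemma}\label{lem:select}
Suppose that, given $\A_{m-1}$, a probe returns $X_i\in[0,\beta]$ such that $\E X_i-\Psi_m(\A_{m-1}\cup i)$ does not depend on $i$. If $R\ge2\beta^2\epsilon_1^{-2}\log(2n/\delta_1)$, then iteration $m$ is $\epsilon_1$-accurate with probability at least $1-\delta_1$.
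\end{lemma}
\begin{proof}
By Hoeffding's inequality, $|\bar X_i-\E X_i|>\epsilon_1/2$ has probability at most $2e^{-R\epsilon_1^2/(2\beta^2)}\le\delta_1/n$. If this occurs for no $i$, the maximizer of $\bar X_i$ maximizes $\E X_i$ to within $\epsilon_1$.
\end{proof}

\begin{theorem}\label{th:pac}
Let Assumption~\ref{as:prog} hold, and let each iteration be $\epsilon_1$-accurate with probability at least $1-\delta_1$. Then, with probability at least $1-k\delta_1$, for all $m\le k$,
\[
F(\A_m)\ge\Psi_m(\A_m)\ge\alpha_mF(\A^*)-m\epsilon_1-\sum_{j=0}^m\zeta_j .
\]
\end{theorem}
\begin{proof}
By a union bound, all iterations are accurate with probability at least $1-k\delta_1$. On this event,
\[
\Psi_m(\A_m)\ge\Big(1-\frac1k\Big)\Psi_{m-1}(\A_{m-1})+\frac1kF(\A^*)-\zeta_m-\epsilon_1 .
\]
The claim follows by induction, since $\alpha_0=0$ and $\alpha_m=(1-1/k)\alpha_{m-1}+1/k$.
\end{proof}

By \eqref{eq:step}, Theorem~\ref{th:swo} is the case $\Psi_m=F$ and $\zeta_m=0$. Our main task is to verify Assumption~\ref{as:prog} for the biased estimates of Algorithm~\ref{alg:probe}.

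\section{Information Gain Bounds}\label{sec:bounds}

Let $\s=(s_1,\dots,s_N)$ be independent samples from $b$. Let $J$ be an independent uniform index, set $s=s_J$, and generate the readings from $s$. The state and the readings then have their original joint distribution. Define
\[
G_N(\A)=I(J;\z_\A|\s).
\]
This is the \emph{prior contrastive} bound of Foster et al.~\cite{foster}. We record its elementary properties.

\begin{lemma}\label{lem:basic}
$G_N$ is non-negative, monotone and submodular, and $0=G_1\le G_2\le\dots\le F$. In Algorithm~\ref{alg:probe}, $X_i\in[0,\log N]$ and $\E[X_i|N]=G_N(\A\cup i)$.
\end{lemma}
\begin{proof}
$G_N$ is the expected information gain under the empirical belief of $\s$, so it is non-negative, monotone and submodular. The empirical belief of $N+1$ particles is the average of its $N+1$ leave-one-out beliefs, and its expectation is $b$. Concavity in the belief gives $G_N\le G_{N+1}\le F$. Finally, $\omega$ is the posterior of $J$ given $\s$ and $\z_{\A\cup i}$. The particles are exchangeable, so fixing $J=1$ does not change $\E H(\omega)$.
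\end{proof}

\subsection{Capped Information}

Fix $\A$ and write $\z=\z_\A$. For $\tau\in\mathbb{R}$, define
\[
\iota=\log\frac{\Pr(\z|s)}{\Pr(\z)},\qquad T(\tau)=\E\min\{\iota,\tau\},\qquad p(\tau)=\Pr(\iota>\tau).
\]
Then $F(\A)=\E\iota$ and $T(\tau')-T(\tau)=\int_\tau^{\tau'}p$. In particular, $T$ is non-decreasing, concave and $1$-Lipschitz. In the proofs we use the \emph{erased observation}
\[
W=\begin{cases}\z&\text{if }\iota\le\tau,\\ \bot&\text{otherwise,}\end{cases}
\]
which is a function of $(s,\z)$. Note that $\E[\iota\mathbf{1}_{W\ne\bot}]=T(\tau)-\tau p(\tau)$.

\begin{lemma}\label{lem:cap}
For every $N\ge1$ and $\tau\in\mathbb{R}$,
\[
T(\tau)-e^\tau/N\le G_N(\A)\le T(\log N+\lambda)+\eta .
\]
\end{lemma}
\begin{proof}
With $\z$ generated from $s_1$, we have
\[
G_N(\A)=\E\log\frac{\Pr(\z|s_1)}{\frac1N\sum_j\Pr(\z|s_j)} .
\]
Given $(s_1,\z)$, the denominator has mean at most $\Pr(\z|s_1)/N+\Pr(\z)$. Jensen's inequality gives $G_N(\A)\ge-\E\log(1/N+e^{-\iota})$. With $y=\min\{\iota,\tau\}$,
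\[
-\log(1/N+e^{-\iota})\ge y-\log(1+e^y/N)\ge y-e^\tau/N,
\]
which proves the lower bound.

For the upper bound, define $W$ with $\tau=\log N+\lambda$. By the chain rule,
\[
G_N(\A)\le I(J;W|\s)+I(J;\z|W,\s)\le I(s;W)+p(\tau)\log N .
\]
Here we used $I(J;W|\s)=H(W|\s)-H(W|s)$, and the fact that $W$ determines $\z$ unless $W=\bot$. Apply \eqref{eq:var} with $Q(\bot)=\eta/(1+\eta)$ and $Q(\vv)=\Pr(\z=\vv)/(1+\eta)$. Since $\Pr(W=\bot|s)\le1$, we get
\[
I(s;W)\le\eta+T(\tau)-\tau p(\tau)+\lambda p(\tau).
\]
The terms containing $p(\tau)$ cancel.
\end{proof}

This determines what a fixed number of particles can guarantee.

\begin{lemma}\label{lem:fixed}
If $\theta\in[0,1]$, $N\ge D^\theta/\eta^2$ and $\A\in\A^+$, then $G_N(\A)\ge\theta F(\A)-2\eta$.
\end{lemma}
\begin{proof}
We have $\E e^\iota=\sum_\z\sum_s\Pr(s|\z)\Pr(\z|s)\le\kappa(\A)\le D$. Hence $F(\A)-T(\lambda+L)\le\E e^{\iota-\lambda-L}\le\eta$. Lemma~\ref{lem:cap} with $N=1$ gives $T(\lambda)\ge-\eta$. By concavity, $T(\lambda+\theta L)\ge\theta F(\A)-\eta$. Now apply the lower bound of Lemma~\ref{lem:cap} at $\tau=\lambda+\theta L$.
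\end{proof}

\subsection{Upper Bound on the Optimum}

The next lemma bounds the \emph{true} optimum in terms of the \emph{biased} marginal gains. The price of the bias is proportional to the probability of exceeding the cap.

\begin{lemma}\label{lem:key}
For every $\A$, $N\ge1$ and $\tau\in\mathbb{R}$,
\[
F(\A^*)\le T(\tau)+p(\tau)(L+\lambda-\tau)+\sum_{i\in\A^*\setminus\A}\Delta_{G_N}(i|\A)+\eta+\frac{kqe^\tau}{N}.
\]
\end{lemma}
\begin{proof}
Write $\z^*=\z_{\A^*}$. Sums over $\vv$ range over the values $\vv\ne\bot$ with $\Pr(W=\vv)>0$. For $i\notin\A$, let
\[
d_i=\sum_\vv\Pr(W=\vv)\,I(s;z_i|W=\vv).
\]
Part A bounds $F(\A^*)$ using the $d_i$. Part B compares $d_i$ with $\Delta_{G_N}(i|\A)$.

\textbf{Part A.} We apply \eqref{eq:var} to the pair $(W,\z^*)$, with
\[
Q(\bot,\z^*)=\frac{\eta}{1+\eta}\cdot\frac{\max_{s\in\supp b}\Pr(\z^*|s)}{D},\qquad
Q(\vv,\z^*)=\frac{\Pr(\z=\vv)\Pr(\z^*|W=\vv)}{1+\eta}.
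\]
The total mass is at most $1$, because $\kappa(\A^*)\le D$. When $W=\bot$, the ratio $\Pr(W,\z^*|s)/Q(W,\z^*)$ is at most $(1+\eta)D/\eta$. When $W=\vv$, it equals
\[
(1+\eta)\,e^\iota\,\frac{\Pr(\z^*|s,W=\vv)}{\Pr(\z^*|W=\vv)} .
\]
Since $F(\A^*)\le I(s;W,\z^*)$, it follows that
\[
F(\A^*)\le\eta+T(\tau)+p(\tau)(L+\lambda-\tau)+\sum_\vv\Pr(W=\vv)\,I(s;\z^*|W=\vv).
\]
Given $W=\vv$, the readings in $\A^*\cap\A$ are constant. Those in $\A^*\setminus\A$ are still conditionally independent given $s$, because $W$ is a function of $(s,\z_\A)$. By subadditivity of entropy, the last sum is at most $\sum_{i\in\A^*\setminus\A}d_i$.

\textbf{Part B.} It remains to show that $d_i\le\Delta_{G_N}(i|\A)+qe^\tau/N$ for $i\notin\A$. We have
\[
\Delta_{G_N}(i|\A)=H(z_i|\z,\s)-H(z_i|J,\z,\s).
\]
Conditioning on $W$ can only decrease the first term, and it leaves the second unchanged. Dropping the non-negative contribution of $W=\bot$ gives
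\[
\Delta_{G_N}(i|\A)\ge\sum_\vv\Pr(W=\vv)\,I(J;z_i|\s,W=\vv)=d_i-\sum_\vv\Pr(W=\vv)\,I(\s;z_i|W=\vv).
\]
The equality uses the chain rule and $I(J,\s;z_i|W=\vv)=I(s;z_i|W=\vv)$.

To bound the last sum, let $f_{\vv,y}(s)=\Pr(W=\vv,z_i=y\,|\,s)$. Let $\hat f_{\vv,y}=\frac1N\sum_jf_{\vv,y}(s_j)$ and $\bar f_{\vv,y}=\E\hat f_{\vv,y}$, and let $\hat f_\vv$ and $\bar f_\vv$ be their sums over $y$. Omitting terms with $\bar f_{\vv,y}=0$, the sum equals
\[
\sum_{\vv,y}\E\Big[\hat f_{\vv,y}\log\frac{\hat f_{\vv,y}}{\bar f_{\vv,y}}\Big]-\sum_\vv\E\Big[\hat f_\vv\log\frac{\hat f_\vv}{\bar f_\vv}\Big].
\]
Each subtracted term is non-negative by Jensen's inequality. By $\log x\le x-1$, each term of the first sum is at most
\[
\frac{\operatorname{Var}(\hat f_{\vv,y})}{\bar f_{\vv,y}}\le\frac1N\max_{s\in\supp b}f_{\vv,y}(s)\le\frac{e^\tau}{N}\Pr(\z=\vv)\max_{s\in\supp b}\Pr(z_i=y|s).
\]
The last step holds because $f_{\vv,y}(s)=0$ unless $\Pr(\z=\vv|s)\le e^\tau\Pr(\z=\vv)$. Summing over $\vv$ and $y$ gives at most $qe^\tau/N$.
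\end{proof}

\subsection{Raising the Cap}

In this subsection, $\lambda r\le L$. Then \eqref{eq:par} and \eqref{eq:sched} imply
\begin{equation}\label{eq:w}
2r\le w\le2L\le1/\eta,\qquad we^{-c_0/w}=w\eta^2\le\eta .
\end{equation}
Let $c_\infty=c_0+L+2r$, and let $U$ be exponential with mean $w$. For real $x$ and $c$, define
\[
g_x(\A)=G_{\lceil e^x\rceil}(\A)+\min\{x,0\},\qquad\Phi_c(\A)=\E\,g_{c-U}(\A),\qquad\pi(c)=\E\,p(c-r-U).
\]
Like $p$ and $T$, the function $\pi$ depends on $\A$. It is non-increasing in $c$, while $g_x(\A)$ is non-decreasing in $x$ by Lemma~\ref{lem:basic}. The term $\min\{x,0\}$ does not affect marginal gains. Its purpose is to make
\begin{equation}\label{eq:sandwich}
T(x-r)-\eta/2\le g_x(\A)\le T(x+r)+\eta
\end{equation}
hold for all real $x$. For $x\ge0$, \eqref{eq:sandwich} follows from Lemma~\ref{lem:cap} and $e^x\le\lceil e^x\rceil\le2e^x$. For $x<0$, we have $g_x(\A)=x\ge T(x-r)$. Also $T(x+r)\ge T(r)+x\ge x-\eta$, by the Lipschitz property and the case $x=0$.

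The next lemma shows that the same quantity $\pi(c)$ controls both the loss caused by the cap and the gain from raising it.

\begin{lemma}\label{lem:grow}
For every $\A$ and all $c'\le c$:
\begin{align}
F(\A^*)&\le\Phi_c(\A)+\sum_{i\in\A^*\setminus\A}\Delta_{\Phi_c}(i|\A)+(c_\infty-c)\,\pi(c)+3\eta,\label{eq:loss}\\
\Phi_c(\A)&\ge\Phi_{c'}(\A)+(c-c')\big(\gamma\,\pi(c)-2\eta/w\big).\label{eq:gain}
\end{align}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:key} with $N=\lceil e^x\rceil$ and $\tau=x-r$, so that $kqe^\tau/N\le\eta/2$. Using \eqref{eq:sandwich} and $\lambda\le r$,
\[
F(\A^*)\le g_x(\A)+\sum_{i\in\A^*\setminus\A}\Delta_{g_x}(i|\A)+p(x-r)(L+2r-x)+2\eta .
\]
Set $x=c-U$. Then $L+2r-x=(c_\infty-c)+(U-c_0)$, and $\E\max\{U-c_0,0\}=we^{-c_0/w}\le\eta$ by \eqref{eq:w}. Taking expectations proves \eqref{eq:loss}.

For \eqref{eq:gain}, we omit the argument $\A$. The function $\Phi_c=\frac1w\int_{-\infty}^ce^{(x-c)/w}g_x\,dx$ is locally absolutely continuous in $c$, with derivative $(g_c-\Phi_c)/w$ almost everywhere. We have $g_c-g_{c-U}\ge0$ and $\Pr(U>2r)=\gamma$. Memorylessness of $U$ and \eqref{eq:sandwich} therefore give
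\[
g_c-\Phi_c\ge\gamma\,\E[g_c-g_{c-2r-U}]\ge\gamma\,\E[T(c-r)-T(c-r-U)]-2\eta .
\]
The last expectation equals $\int_0^\infty p(c-r-u)e^{-u/w}\,du=w\,\pi(c)$. Thus the derivative at $c$ is at least $\gamma\pi(c)-2\eta/w$. Integrating from $c'$ to $c$, and using that $\pi$ is non-increasing, proves \eqref{eq:gain}.
\end{proof}

\begin{lemma}\label{lem:sched}
The functions $\Psi_m=\Phi_{c_m}$ satisfy Assumption~\ref{as:prog} with $\sum_{m=0}^k\zeta_m\le\epsilon/2$. Moreover, $c_m\le\alpha_mL+7\sqrt{\lambda rL}$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:basic} shows that $\Psi_m\le F$ and that $\Psi_m$ has non-negative marginal gains. Since $\Psi_0(\emptyset)=-we^{-c_0/w}\ge-\eta$, we take $\zeta_0=\eta$. Let $|\A|=m-1$. The sum in \eqref{eq:loss} has at most $k$ terms, so
\[
\max_{i\notin\A}\Psi_m(\A\cup i)\ge\Big(1-\frac1k\Big)\Psi_m(\A)+\frac{F(\A^*)-(c_\infty-c_m)\pi(c_m)-3\eta}{k}.
\]
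Bound $\Psi_m(\A)$ from below by \eqref{eq:gain} with $c'=c_{m-1}$. The total coefficient of $\pi(c_m)$ becomes
\[
\frac{(k-1)\gamma(c_m-c_{m-1})-(c_\infty-c_m)}{k}=\frac{(L+2r)\rho^{m-1}}{k}\big[(k-1)\gamma(1-\rho)-\rho\big]=0 .
\]
Hence Assumption~\ref{as:prog} holds with $\zeta_m=3\eta/k+2\eta(c_m-c_{m-1})/w$. Since $w\ge2r>1$,
\[
\sum_{m=0}^k\zeta_m\le4\eta+2\eta\,\frac{L+2r}{w}\le(2L+6)\eta=\epsilon/2 .
\]

For the second claim, Bernoulli's inequality with exponent $1/\gamma\ge1$ gives
\[
\frac1\rho=1+\frac1{(k-1)\gamma}\le\Big(1+\frac1{k-1}\Big)^{1/\gamma},\qquad\text{and so}\qquad\rho^m\ge(1-\alpha_m)^{1/\gamma}\ge1-\frac{\alpha_m}{\gamma}.
\]
Also $1/\gamma\le1+4r/w$, because $2r/w\le1$. Therefore $c_m\le\alpha_mL+2w\lambda+4rL/w+2r$. Finally, $2w\lambda=4\sqrt{\lambda rL}$, $4rL/w=2\sqrt{\lambda rL}$, and $2r\le\lambda r\le\sqrt{\lambda rL}$.
\end{proof}

\subsection{Guarantee for Sensor Selection}

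We can now combine these bounds with Theorem~\ref{th:pac}.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:access} hold, and let $M_m$ and $R$ be as in \eqref{eq:budget}. With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
F(\A_m)\ge\big(1-(1-1/k)^m\big)F(\A^*)-\epsilon\qquad\text{for all }m\le k .
\]
In particular, $\A_k$ satisfies \eqref{eq:goal}. On every run, the first $m$ iterations use at most $mRM_m$ samples and $O(nmRM_m)$ operations.
\end{theorem}
\begin{proof}
Suppose first that $\lambda r\le L$, and take $\Psi_m=\Phi_{c_m}$. By Lemma~\ref{lem:sched}, Assumption~\ref{as:prog} holds with $\sum_m\zeta_m\le\epsilon/2$, and every probe in iteration $m$ has $N\le M_m$. By Lemma~\ref{lem:basic}, $\E X_i=\Psi_m(\A_{m-1}\cup i)+we^{-c_m/w}$.

Suppose next that $\lambda r>L$, and take every $\Psi_m$ to be $G_N$ with $N=\lceil D/\eta^2\rceil$. By \eqref{eq:step} and Lemma~\ref{lem:fixed} with $\theta=1$, Assumption~\ref{as:prog} holds with $\zeta_0=0$ and $\zeta_m=2\eta/k$. Again $\sum_m\zeta_m\le\epsilon/2$. Here $L\le\sqrt{\lambda rL}$, and $2\lambda\le3\sqrt{\lambda rL}$ because $L\ge\log2$. Thus $N\le M_m$.

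In both cases, Lemma~\ref{lem:select} applies with $\beta=\log M_k$, $\epsilon_1=\epsilon/(2k)$ and $\delta_1=\delta/k$. Theorem~\ref{th:pac} gives the guarantee. The first $m$ iterations make $mR$ probes, each with at most $M_m$ particles.
\end{proof}

\begin{corollary}\label{cor:main}
Suppose that $D\to\infty$ and
\begin{equation}\label{eq:regime}
\log\frac{\log D}{\epsilon}\cdot\log\frac{kq\log D}{\epsilon}=o(\log D).
\end{equation}
For every $\alpha\in(0,1-1/e]$, a set $\A\in\A^+$ with $F(\A)\ge\alpha F(\A^*)-\epsilon$ can be found with probability at least $1-\delta$, using $D^{\alpha+o(1)}\log(n/\delta)$ samples and $nD^{\alpha+o(1)}\log(n/\delta)$ operations.
\end{corollary}
\begin{proof}
Stop at the first $m$ with $\alpha_m\ge\alpha$. Then $\alpha_m\le\alpha+1/k$, and so $D^{\alpha_m}\le qD^\alpha$. Condition~\eqref{eq:regime} gives $\lambda r=o(L)$. Hence $k$, $q$, $1/\epsilon$ and $e^{7\sqrt{\lambda rL}}$ are all $D^{o(1)}$.
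\end{proof}

For comparison, a fixed number of particles gives the following bounds, which do not involve $q$.

\begin{corollary}\label{cor:fixed}
Let $\theta\in(0,1]$. With $D^\theta\operatorname{poly}(k,\log D,1/\epsilon)\log(n/\delta)$ samples, additive error $\epsilon$ and failure probability $\delta$, greedy maximization attains the ratio $\theta\alpha_k$ and exhaustive search attains the ratio $\theta$.
\end{corollary}
\begin{proof}
Use $N=\lceil D^\theta/\eta^2\rceil$ particles in every probe. By Lemmas~\ref{lem:basic} and~\ref{lem:fixed}, $F\ge G_N$ and $G_N(\A^*)\ge\theta F(\A^*)-\epsilon/2$. For greedy maximization, iterate \eqref{eq:step} for $G_N$, using Lemma~\ref{lem:select} with $\epsilon_1=\epsilon/(2k)$ and $\delta_1=\delta/k$. For exhaustive search, share the particles among the at most $(n+1)^k$ feasible sets. Hoeffding's inequality and a union bound then give every $G_N(\A)$ to within $\epsilon/4$.
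\end{proof}

\section{Lower Bounds}

In this section, we show that the exponent in Corollary~\ref{cor:main} is optimal, and that the corollary cannot extend to arbitrary sensors. Both results use a random belief in which one block of bits has high entropy but cannot be located. The construction adapts the moment-matching method from distribution testing \cite{rrss,valiant,wy}.

\begin{lemma}\label{lem:family}
Let $d\ge100$ and $t\le\ell$ be positive integers with $N_0:=2^t/(10^9d\ell^3)\ge1$. There is a random pair $(j^*,b)$, where $j^*$ is uniform on $\{1,\dots,d\}$ and $b$ is a distribution of $y=(y_1,\dots,y_d)\in(\{0,1\}^\ell)^d$, with the following properties.
\begin{enumerate}
\item[(a)] With probability at least $0.96$, $|\supp b|\le2^\ell$, the block $y_{j^*}$ has at least $\ell-17$ bits of entropy, and the other blocks have at most $t+1$ bits of joint entropy.
\item[(b)] If an algorithm draws at most $N_0$ samples from $b$ and lists at most $d/100$ indices, then its list contains $j^*$ with probability at most $0.03$.
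\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi=1/(1000d\ell)$, $a=\xi/(2\ell^2)$ and $B=a2^t/300$. Then $1600N_0\le B\le2^\ell/10^5$.

\textbf{Construction.} Let $P$ be a polynomial of degree at most $\ell$ with $P(0)=0$. Markov's inequality for polynomials states that $\max_{[0,1]}|P'|\le2\ell^2\max_{[0,1]}|P|$. Thus $|P|\le\xi\max_{[0,1]}|P|$ on $[0,a]$. As $\xi<1$, this implies $|P(a)|\le\xi\max_{[a,1]}|P|$. By the separating hyperplane theorem, $(a,a^2,\dots,a^\ell)$ lies in the convex hull of the points $\pm\xi(x,x^2,\dots,x^\ell)$ with $x\in[a,1]$. So there are finitely supported non-negative measures $\sigma_+,\sigma_-$ on $[a,1]$, each of mass at most $\xi$, such that
\begin{equation}\label{eq:moments}
a^h+\int x^h\,d\sigma_-=\int x^h\,d\sigma_+\qquad(1\le h\le\ell).
\end{equation}

Given $j^*$, we generate \emph{classes}, each with a \emph{type} in $\{1,\dots,d\}$ and a \emph{weight} $x\in[a,1]$. They come from the following independent sources.
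\begin{itemize}
\item \emph{Main} classes have type $j^*$ and weight $a$. Their number $K$ is Poisson with mean $Be^a/a$.
\item The weights of the \emph{decoy} classes of type $j^*$ form a Poisson process with intensity $Be^xx^{-1}\sigma_-(dx)$. For each other type, they form a Poisson process with intensity $Be^xx^{-1}\sigma_+(dx)$.
\end{itemize}
A class of type $j$ is a subcube. The last $\ell-t$ bits of block $j$ are free, and all other bits are fixed to independent uniform values. To sample from $b$, choose a class in proportion to its weight and then a uniform point of its subcube. If there are no classes, let $b$ be a point mass.

\textbf{Part (a).} The expected number of classes is at most $eB(1+d\xi)/a\le2^t/100$. The expected total weight of the decoys is at most $eBd\xi\le0.003B/\ell$. By the Markov and Chebyshev inequalities, each of the following fails with probability at most $0.01$:
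\begin{itemize}
\item there are at most $2^t$ classes;
\item the decoys have total weight at most $0.3B/\ell$;
\item $K\ge B/(2a)=2^t/600$.
\end{itemize}
Assume all three. Then $|\supp b|\le2^\ell$, and a sample comes from a decoy with probability at most $1/\ell$. The blocks other than $j^*$ are constant on a main class and have at most $\ell$ bits of entropy on a decoy. The class itself has at most $t$ bits of entropy. So these blocks have at most $t+1$ bits of joint entropy.

Now condition the sample on coming from a main class. The collision probability of the first $t$ bits of $y_{j^*}$ has expectation at most $1/K+2^{-t}\le601\cdot2^{-t}$ over the choice of subcubes. With probability at least $0.99$, it is at most $2^{16-t}$, and then these bits have at least $t-16$ bits of entropy. The remaining $\ell-t$ bits are uniform and independent of them. Without the conditioning, $y_{j^*}$ therefore has at least $(1-1/\ell)(\ell-16)\ge\ell-17$ bits of entropy.

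\textbf{Part (b).} Let each class of weight $x$ emit a \emph{batch} of $\mathrm{Poisson}(x)$ independent uniform points of its subcube. Pool the batches, shuffle the points, and append further independent samples from $b$. Given the classes, the result is an i.i.d.\ sequence from $b$. The number of points emitted by main classes has mean $Be^a$ and variance $Be^a(1+a)$. By Chebyshev's inequality, the pool has at least $B/2\ge N_0$ points, except with probability at most $8/B\le0.01$.

Now condition only on $j^*$. By Poisson thinning, the numbers of batches of type $j$ and size $h\ge1$ are independent Poisson variables. Their means are
\[
\frac{B}{h!}\Big(a^{h-1}+\int x^{h-1}d\sigma_-\Big)\ \text{ if }j=j^*,\qquad\frac{B}{h!}\int x^{h-1}d\sigma_+\ \text{ otherwise.}
\]
The contents of the batches are independent, with laws that depend only on $(j,h)$. There are three cases.
\begin{itemize}
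\item A batch of size $1$ is a uniform point of the whole cube, whatever its type. The total mean of these batches does not depend on $j^*$.
\item For $2\le h\le\ell+1$, the two means above are equal by \eqref{eq:moments}.
\item The expected number of batches with $h\ge\ell+2$ is at most $4B/(\ell+2)!\le0.01$.
\end{itemize}
Deleting the batches of the last kind leaves a pool that is independent of $j^*$. Hence, with probability at least $0.98$, the first $\lfloor N_0\rfloor$ samples coincide with a sequence that is independent of $j^*$. A list computed from that sequence contains $j^*$ with probability at most $0.01$.
\end{proof}

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. Fix $\alpha\in(0,1]$, let $k$ be sufficiently large, and let $D=2^k$. There is a fixed system of $n=100k^2$ noiseless binary sensors such that, for every algorithm that draws at most $cD^\alpha/\log^4D$ samples, some belief with $|\supp b|\le D$ makes its output $\A\in\A^+$ satisfy
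\[
\Pr\big(F(\A)<\alpha F(\A^*)-1\big)\ge0.9 .
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:family} with $\ell=k$, $d=100k$ and $t=\lfloor\alpha k\rfloor-20$. Then $N_0\ge cD^\alpha/\log^4D$ for a suitable $c$. The state is $y$, and each sensor reads one of its bits. The output $\A$ meets at most $k=d/100$ blocks. So, with probability at least $0.93$, the event in (a) occurs and $\A$ misses block $j^*$. In that case $F(\A)$ is at most $\alpha k-19$ bits, while $\alpha F(\A^*)$ is at least $\alpha k-17$ bits. Two bits exceed one nat. Averaging over the pairs $(j^*,b)$ that satisfy (a) gives the required belief.
\end{proof}

These instances satisfy \eqref{eq:regime} with $q=2$ and $\epsilon=1$. Together with Corollary~\ref{cor:fixed}, Theorem~\ref{th:lower} shows that the optimal sample exponent for ratio $\alpha$ is $\alpha$. Corollary~\ref{cor:main} attains it without exhaustive search whenever $\alpha\le1-1/e$. We now show that this is impossible for large sensors. In the next theorem, time is measured in bit operations.

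\begin{theorem}\label{th:hard}
Fix $\theta\in(0,1)$ and $\alpha>\theta(1-1/e)$. Suppose that, on all instances with deterministic sensors and $q=D$, an algorithm runs in time $\operatorname{poly}(n,D)$, draws at most $D^\theta\operatorname{poly}(n,\log D)$ samples, and with probability at least $2/3$ returns $\A\in\A^+$ with $F(\A)\ge\alpha F(\A^*)-1$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{theorem}
\begin{proof}
Choose $\theta'\in(\theta,1)$ and $\nu>0$ with $\alpha/\theta'>1-1/e+2\nu$. Feige \cite{feige} proved that, given subsets $C_1,C_2,\dots$ of a finite universe and an integer $k$, it is NP-hard to distinguish two cases: some $k$ of the sets cover the universe, or no $k$ of them cover more than a fraction $1-1/e+\nu$ of it. Take such an instance, with bit length $\Sigma$.

For a large constant $C$, apply Lemma~\ref{lem:family} with $d=100k$, $\ell=\lceil C\log_2\Sigma\rceil$ and $t=\lceil\theta'\ell\rceil$. The state is $(u,y)$, where $u$ is a uniform element of the universe and is independent of $y$. Sensor $(i,j)$ outputs $y_j$ if $u\in C_i$, and a blank symbol otherwise. Set $q=D=\Sigma2^\ell$, which is a valid bound on the event in (a). We run the algorithm and stop it if it exceeds its time or sample budget.

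The time budget is polynomial in $\Sigma$. The sample budget is at most $2^{\theta\ell}(\Sigma\ell)^{O(1)}$, with an exponent that does not depend on $C$. It is therefore below $N_0$ once $C$ and $\Sigma$ are large. With probability at least $0.96\cdot\frac23-0.03>\frac12$, the event in (a) occurs, the algorithm meets its guarantee, and $\A$ contains no sensor $(i,j^*)$. Assume that this happens.

If $k$ sets cover the universe, the corresponding sensors $(i,j^*)$ determine $y_{j^*}$. Thus $F(\A^*)$ is at least $\ell-17$ bits. Let $\phi$ be the fraction covered by the sets that appear in $\A$. Given $u$, the readings $\z_\A$ are constant if $u$ is uncovered, and are otherwise a function of the blocks other than $j^*$. So $F(\A)\le H(u)+H(\z_\A|u)$ is at most $\ell/C+\phi(t+1)$ bits. For large $C$ and $\Sigma$, it follows that
\[
\phi\ge\frac{\alpha(\ell-17)-2-\ell/C}{\theta'\ell+2}>1-\frac1e+\nu .
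\]
Testing this inequality distinguishes the two cases, with one-sided error at most $1/2$.

Finally, the distribution of the sequence of samples of $y$ depends only on $\Sigma$ and $k$. Repeat the test $\Sigma+1$ times independently. By a union bound over the at most $2^\Sigma$ instances, some choice of these sequences and of the other random bits is correct on all instances with the given $\Sigma$ and $k$. These choices, for all $k\le\Sigma$, form advice of polynomial length.
\end{proof}

\section{Related Work}

The closest work is that of Satsangi et al.~\cite{swo}, whose PAC formulation we adopt. Their algorithm prunes adaptively and may stop quickly on easy instances, whereas our bounds concern the worst case. Krause and Guestrin \cite{kg} proved that information gain is submodular and gave a sampling-based greedy algorithm. It needs only polynomially many calls to an exact inference routine. Theorem~\ref{th:lower} does not apply when such a routine is available.

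Adaptive sampling for general submodular functions is studied in \cite{singla,cxc}, and persistent random noise in \cite{hassidim,bhawalkar}. Horel and Singer \cite{horel} treat adversarial errors and show that a constant relative error rules out any constant ratio with polynomially many queries. Our errors can be of constant relative size, so the proof has to use their structure. Optimizing an auxiliary objective is the idea behind non-oblivious local search \cite{fw}, and distorted greedy maximization \cite{harshaw} changes its objective in every iteration. Theorem~\ref{th:pac} is in that spirit. The new ingredients are Lemma~\ref{lem:key} and the cancellation between \eqref{eq:loss} and \eqref{eq:gain}.

The function $G_N$ and its monotonicity in $N$ appear in the work of Foster et al.~\cite{foster}, and it is closely related to InfoNCE \cite{oord}. See \cite{hjm} for a survey of such bounds in experimental design. Greedy selection from sampled states is also used in active learning \cite{kirsch}. It is well known that $G_N\le\log N$, and McAllester and Stratos \cite{ms} proved a logarithmic ceiling for all distribution-free lower confidence bounds on mutual information. Truncating the information density and bounding a variance, as in Part B of Lemma~\ref{lem:key}, is a standard technique in channel resolvability \cite{hv,hayashi}.

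For a single distribution on $D$ points, additive estimation of entropy takes $\Theta(D/\log D)$ samples \cite{vv,wy,jvhw}. Batu et al.~\cite{bdkr} showed that about $D^{1/\chi^2}$ samples approximate a sufficiently large entropy to within a factor $\chi$ in either direction, and Valiant \cite{valiant} proved a matching exponent. Lemma~\ref{lem:fixed} and Theorem~\ref{th:lower} are counterparts of these results for selection. The latter must also handle the fact that each sample reveals all sensors at once. We know of no earlier algorithm that attains \eqref{eq:goal} under Assumption~\ref{as:access} with $D^{1-\Omega(1)}$ samples.

\section{Conclusions \& Future Work}

Selecting sensors is cheaper than evaluating them. Under condition~\eqref{eq:regime}, greedy maximization with a growing particle set attains every ratio $\alpha\le1-1/e$ with $D^{\alpha+o(1)}\log(n/\delta)$ samples, and no algorithm has a smaller exponent. For unrestricted sensors, the statistical and computational losses multiply for every efficient algorithm, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

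The improvement is asymptotic. The factor $e^{7\sqrt{\lambda rL}}$ dominates at moderate values of $D$, and we make no empirical claim. It remains open whether an efficient algorithm can replace this factor by a polynomial in $k$, $q$ and $1/\epsilon$, and what the best efficient trade-off is when $q=D^\beta$ for a constant $0<\beta<1$.

\end{document}
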